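\documentclass[10pt]{amsart}
\title[Convex families of discrete measures]{\textbf{On geodesically and barycentrically convex families of discrete measures in Wasserstein space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}_2}
\def\cC{\mathcal{C}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\one{\mathbf{1}}

\begin{document}
\begin{abstract}
The $m$-empirical measures on $\R^d$ form a geodesically convex subset of Wasserstein space, which for $d\geq2$ is barycentrically convex only when $m\leq2$. Which other sets of discrete measures have either property? We answer this for closed sets in which finitely supported measures are dense, assuming invariance under similarities when $d\geq3$ and under affine maps when $d=2$. The finite dimensional geodesically convex sets consist of the affine images of a regular simplex, cross-polytope or polygon (with an optional central atom in the centrally symmetric cases), or of a symmetric measure on a line. The remaining ones are the whole space and a one-parameter chain of sets of centrally symmetric measures. \emph{Exactly four} are barycentrically convex: the Dirac masses, the $2$-empirical measures, the centrally symmetric measures and the whole space. With no invariance assumption, we show that for $d\geq2$ and $m\geq3$ no proper closed barycentrically convex set contains the $m$-empirical measures.
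\end{abstract}
\maketitle

\section{Introduction}
Given measures $\mu_1,\dots,\mu_N$ in the Wasserstein space $\cP=(\cP(\R^d),W_2)$, a \emph{barycenter} is a minimizer of $\nu\mapsto\sum_iW_2^2(\nu,\mu_i)$. By the work of Agueh and Carlier \cite{AC}, the barycenters are exactly the laws of $\frac1N\sum_iX_i$, where $(X_1,\dots,X_N)$ solves the multi-marginal problem
\begin{equation}\label{mm}
\max\Big\{\E\Big|\sum_{i=1}^NX_i\Big|^2:\ X_i\sim\mu_i\Big\}
\end{equation}
of Gangbo and \'Swi\k{e}ch \cite{GS}. Moreover, if the law of $Y$ is a barycenter and each $(Y,X_i)$ is an optimal coupling, then $(X_1,\dots,X_N)$ solves \eqref{mm}. A subset of $\cP$ is \emph{geodesically convex} if it contains a geodesic between any two of its members, and \emph{barycentrically convex} if it contains a barycenter of any finite list of its members. A closed set containing a barycenter of each pair of its members is geodesically convex, being a complete space with midpoints.

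Such sets are the models within which data can be interpolated or averaged, and few are known when $d\geq2$. The Gaussians are barycentrically convex \cite{AC}. Aldrigo \cite{Al} recently proved the same for location-scatter families with a radially symmetric generator, and showed, starting from a measure with three unequal atoms, that a general location-scatter family need not be geodesically convex. Among discrete measures, the basic example is the set
\[
E_m=\Big\{\frac1m\sum_{i=1}^m\delta_{x_i}:\ x_1,\dots,x_m\in\R^d\Big\}
\]
of $m$-empirical measures, which is geodesically convex by the Birkhoff--von Neumann theorem. Lenze \cite[Section 4]{Le} showed that when $m$ atoms of prescribed masses move freely, convexity forces the masses to be equal. Emami and Pass \cite{EP} proved that $E_2$ is barycentrically convex, and found by computer three members of $E_3$ in the plane with no barycenter in $E_3$.

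These results each test a given candidate. Here we ask for the list of \emph{all} sets which behave like $E_m$, or like $E_2$, with no assumption on the number of atoms, their masses, or the constraints on their positions. Throughout, $d\geq2$. By a \emph{family} we mean a nonempty closed set $\cC\subseteq\cP$ in which the finitely supported members are dense, and which is invariant under the similarities $x\mapsto\lambda Rx+b$, with $\lambda>0$ and $R\in SO(d)$. When $d=2$ we also require invariance under all affine maps; when $d\geq3$ this turns out to follow from convexity.

The set $E_m$ consists of the affine images of the uniform measure on the vertices of a regular simplex. Theorem \ref{geo}, a converse to the Birkhoff--von Neumann theorem, says that the simplex can be replaced by a cross-polytope, a regular polygon or a symmetric measure on a line, and that, apart from central atoms and infinite dimensional limits, there are no other geodesically convex families. Theorem \ref{bar} shows that only four families are barycentrically convex. In particular, the positive result of \cite{EP} is the only one of its kind: besides the Dirac masses, $E_2$ is the sole barycentrically convex family consisting of finitely supported measures. Finally, Theorem \ref{hull} shows that the negative result of \cite{EP} cannot be repaired by enlarging $E_m$ to any closed set short of $\cP$.

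The main step is to show that convexity and rotation invariance together force a linear structure. This reduces the problem to classifying the linear spaces of step functions which are stable under increasing rearrangement. For that we use standard facts on finite reflection groups \cite{Hu}; the geometric condition which arises extends the perpendicular bisector condition of Problem 1 of the 1999 International Mathematical Olympiad. Our treatment of polygons rests on describing the convex hull of a reflection group by rank one inequalities, an idea studied by McCarthy, Ogilvie, Spitkovsky and Zobin \cite{MOSZ}.

\section{Two examples of barycenters which split mass}
We identify $\mathbb C$ with a plane in $\R^d$. The first example is a counterpart of the one in \cite{EP} which can be checked by hand for every $m\geq3$. It is built on the half-integral matching of an odd cycle.

\begin{example}\label{pent}
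Let $u=1/m\leq1/3$, $w_j=e^{2\pi ij/5}$ with indices modulo $5$, and
\[
\mu_1=u(\delta_{w_1}+\delta_{w_3})+(1-2u)\delta_0,\quad
\mu_2=u(\delta_{w_2}+\delta_{w_4})+(1-2u)\delta_0,\quad
\mu_3=u\delta_{w_5}+(1-u)\delta_0 .
\]
These belong to $E_m$. Under any coupling, $\sum_iX_i=\sum_{j\in J}w_j$ for a random set $J$ with $|J|\leq3$ which contains each $j$ with probability $u$. Put $\kappa=|w_1+w_2|^2>2$. Using $\sum_jw_j=0$ when $|J|=3$, we find
\[
\Big|\sum_{j\in J}w_j\Big|^2\leq\frac\kappa2|J|,
\]
with equality exactly when $J$ is empty or of the form $\{j,j+1\}$. The right side has mean $5\kappa u/2$ under every coupling. All five adjacent pairs can occur, and since $5$ is odd exactly one coupling attains equality: it gives each pair probability $u/2$. The barycenter is therefore unique, and equal to
\begin{equation}\label{nu}
\nu=\frac u2\sum_{j=1}^5\delta_{(w_j+w_{j+1})/3}+\Big(1-\frac{5u}2\Big)\delta_0\notin E_m .
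\end{equation}
\end{example}

Now let $v_1,v_2,v_3$ be the cube roots of unity. For real $\xi_i$,
\begin{equation}\label{three}
\Big|\sum_i\xi_iv_i\Big|^2=\frac32\sum_i\xi_i^2-\frac12\Big(\sum_i\xi_i\Big)^2 ,
\end{equation}
so for marginals on the lines $\R v_i$, problem \eqref{mm} amounts to minimizing $\E(\xi_1+\xi_2+\xi_3)^2$.

\begin{example}\label{seg}
Let $0<u<1$ and $\mu_i=(1-u)\delta_0+\frac u2(\delta_{v_i}+\delta_{-v_i})$.

If $u\leq2/3$, we can arrange that $\sum_i\xi_i=0$. Thus in every optimal plan either all $\xi_i$ vanish, or exactly two are nonzero and opposite, and each pair must occur with probability $u/2$. Every barycenter then has mass $u/2$ on $\{\pm(v_1-v_2)/3\}$ and mass $1-3u/2$ at $0$.

If $u>2/3$, let $n$ count the nonzero $\xi_i$. Then $(\sum_i\xi_i)^2\geq n-2$ and $\E n=3u$. Equality is attained by giving each pair, with random opposite signs, probability $1-u$, and splitting the remaining $3u-2$ evenly between $\pm(1,1,-1)$. So equality holds almost surely in every optimal plan. The $\xi_i$ are then never all equal, and no barycenter charges $0$.

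In both cases, every barycenter has mean $0$ and mass less than $1-u$ at $0$.
\end{example}

\section{The linear structure of convex families}\label{lin}
In this section $\cC$ is any nonempty, closed, similarity invariant subset of $\cP$ with the following weak form of convexity:
\begin{equation}\label{U}
\text{if two members of $\cC$ have a unique optimal plan, their geodesic lies in $\cC$.}
\end{equation}
Fix positive weights $c_1,\dots,c_n$ of sum $1$, and consider the closed set of configurations
\[
U=\Big\{X=(x_1,\dots,x_n)\in(\R^d)^n:\ \sum_ic_i\delta_{x_i}\in\cC\Big\}.
\]
Matrices act on $X$ entrywise. We call $X$ \emph{simple} if the $x_i$ are distinct.

\begin{lemma}\label{flat}
If $Y\in U$ is simple, then $U$ coincides near $Y$ with a linear subspace $L$, and $L\subseteq U$. The space $L$ is invariant under rotations, and under all $d\times d$ matrices if $d\geq3$.
\end{lemma}
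\begin{proof}
If $X,X'$ are close to $Y$, then $x_i'$ is the unique point of $X'$ nearest to $x_i$, so $x_i\mapsto x_i'$ is the unique optimal plan. By \eqref{U}, the intersection $D$ of $U$ with a small open ball about $Y$ is convex. Let $T_Y$ be the convex cone generated by $D-Y$; it depends only on $U$ near $Y$.

Let $H=\R_{>0}\cdot SO(d)$, and let $M$ be its linear span. We claim that the convex hull of any neighborhood of $I$ in $H$ is a neighborhood of $I$ in $M$. Otherwise some nonzero linear functional $\ell$ on $M$ has a local minimum on $H$ at $I$. Dilations give $\ell(I)=0$. A rotation of a $2$-plane has the form $I+(\sin\theta)J-(1-\cos\theta)\Pi$, with $\Pi$ the projection on that plane, so $\ell(J)=0$ and $\ell(\Pi)\leq0$. The average of $\Pi$ over all planes is $\frac2dI$, whence $\ell(\Pi)=0$ for every plane. But the $J$ and $\Pi$ span $M$, which is $\mathbb C$ for $d=2$ and the full matrix algebra for $d\geq3$. This contradiction proves the claim.

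Hence $gY\in D$ for all $g\in M$ near $I$. For $g\in H$ near $I$, the segment $\{Y+t(gY-Y):-1\leq t\leq2\}$ then lies in $D$, and so $D-Y$ and $D-gY$ generate the same cone. Thus $T_Y=T_{gY}=gT_Y$. As $H$ is connected, $T_Y$ is $H$-invariant. The diagonal matrices in $SO(d)$ sum to zero, so $-T_Y\subseteq T_Y$, and $L=T_Y$ is an $M$-invariant linear space. It contains $Y$, by dilation. A convex set containing $0$ which generates $L$ as a cone is a neighborhood of $0$ in $L$, so $U$ coincides with $L$ near $Y$.

For $i\neq j$, the map $X\mapsto x_i-x_j$ on $L$ has nonzero rotation invariant range, so its kernel has codimension $d\geq2$. The simple configurations therefore form a connected dense subset $L'$ of $L$. By the local statement just proved, $\{X\in L'\cap U:T_X=L\}$ is both open and closed in $L'$. Hence $L'\subseteq U$, and $L\subseteq U$.
\end{proof}

We regard functions on $(0,1)$, modulo null sets, as random variables. ``Increasing'' is meant in the weak sense, and $f^*$ denotes the increasing rearrangement of $f$. Let $K$ be the set of increasing step functions $f$ such that the law of $fe_1$ is in $\cC$. On a line the monotone plan is the unique optimal one, so $K$ is a convex cone; it contains the constants. Put $V=K-K$, and let $\overline V$ be its closure in $L^2(0,1)$.

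\begin{lemma}\label{coord}
If $f_1,\dots,f_d\in V$, then the law of $(f_1,\dots,f_d)$ is in $\cC$. If $\cC$ is a family, every finitely supported member of $\cC$ has this form.
\end{lemma}
\begin{proof}
Write $f_j=g_j-h_j$ with $g_j,h_j\in K$, and set $f=\sum_j(g_j+h_j)$. All these functions are constant on the level intervals of $f$. Use the lengths of these intervals as weights, and apply Lemma \ref{flat} to $Y=fe_1$. Since $f+\varepsilon g_j\in K$, we get $g_je_1\in L$, and similarly $h_je_1\in L$. By rotation invariance, $\sum_jf_je_j\in L\subseteq U$.

Conversely, let $\mu$ be a finitely supported member of a family. Its linear images lie in $\cC$, by Lemma \ref{flat} if $d\geq3$ and by assumption if $d=2$. Choose $e\in\R^d$ separating the atoms of $\mu$, and a step function $X\sim\mu$ with $\langle e,X\rangle$ increasing. Then $\langle e',X\rangle\in K$ for all $e'$ near $e$, so the coordinates of $X$ are in $V$.
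\end{proof}

In particular $f^*\in K$ for $f\in V$. Since rearrangement is continuous on $L^2$ and $\cC$ is closed, $\overline V$ is also stable under rearrangement, and $f^*\in K$ for every step function $f\in\overline V$.

For $f\in K$, let $R_f$ be the map of $(0,1)$ which reverses each level interval of $f$. For a step function $f$ whose level sets are intervals, let $\pi_f$ be the map which translates each level interval of $f^*$ onto the corresponding one of $f$.

\begin{lemma}\label{move}
If $f\in K$, then $V$ and $\overline V$ are stable under $g\mapsto g\circ R_f$. If $f\in\overline V$ is a step function whose level sets are intervals, then $\overline V$ is stable under $g\mapsto g\circ\pi_f$.
\end{lemma}
\begin{proof}
For $g\in K$ and large $t$ we have, respectively, $(tf-g)^*=tf-g\circ R_f$ and $(tf+g)^*=tf^*+g\circ\pi_f$. Conclude by linearity and continuity.
\end{proof}

\section{The geodesically convex families}
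For a finitely supported probability measure $\rho$ on some $\R^r$, let $\cA(\rho)$ be the family of its images under all affine maps $\R^r\to\R^d$. We call $\rho$ a \emph{regular model} if it is one of the following:
\begin{enumerate}
\item a finitely supported measure on $\R$, symmetric about $0$;
\item the uniform measure on the vertices of a regular simplex, cross-polytope or polygon centered at $0$;
\item $a\delta_0+(1-a)\rho'$, where $0<a<1$ and $\rho'$ is as in (2), for a cross-polytope or a polygon with an even number of vertices.
\end{enumerate}
For $0\leq a<1$, let $\cS_a$ be the family of all measures in $\cP$ which are centrally symmetric about their mean and give it mass at least $a$.

\begin{theorem}\label{geo}
The geodesically convex families are exactly the $\cA(\rho)$ with $\rho$ a regular model, the $\cS_a$ with $0\leq a<1$, and $\cP$.
\end{theorem}

The theorem is the combination of the next three propositions.

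\begin{proposition}\label{suff}
Let $\rho$ be a regular model, $G$ its finite group of linear symmetries, and $p\sim\rho$. For any linear maps $A,B:\R^r\to\R^d$ there is $g\in G$ such that $(Ap,Bgp)$ is an optimal coupling. All the families in Theorem \ref{geo} are geodesically convex.
\end{proposition}
\begin{proof}
We may assume $\rho\neq\delta_0$. We must maximize $\E\langle Ap,Bp'\rangle$ over couplings $(p,p')$ of $\rho$ with itself. On a line, the Cauchy--Schwarz inequality shows that one of $p'=\pm p$ is optimal. For the simplex the claim is the Birkhoff--von Neumann theorem.

For the cross-polytope $\{\pm e_1,\dots,\pm e_r\}$ with central mass $a\geq0$, the objective is linear in $Q=\frac r{1-a}\E[p'p^{T}]$. The matrix $(|Q_{ij}|)$ has row and column sums at most $1$, so it is dominated by a doubly stochastic matrix. By the same theorem, $Q$ is a convex combination of signed permutation matrices $g$, and $p'=gp$ gives $Q=g$.

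For the polygon with vertices $\omega^j$, $\omega=e^{2\pi i/k}$, and central mass $a\geq 0$, write
\[
\langle Ap,Bp'\rangle=\operatorname{Re}(z\bar pp')+\operatorname{Re}(z'pp'),\qquad z,z'\in\mathbb C.
\]
The couplings $p'=\omega^jp$ and $p'=\omega^j\bar p$ have values $(1-a)\operatorname{Re}(z\omega^j)$ and $(1-a)\operatorname{Re}(z'\omega^j)$. Replacing $B$ by some $Bg$, assume that $p'=p$ is the best of these. Unless $z=z'=0$, we can scale so that $\operatorname{Re}z=\cos(\pi/k)$. Then $z$ lies in the segment with ends $e^{\pm i\pi/k}$, and $z'$ in the polygon with vertices $e^{i(2j+1)\pi/k}$. By linearity, it suffices to prove $p'=p$ optimal when $z$ and $z'$ are such extreme points. In that case $z=e^{i(\beta-\alpha)}$ and $z'=e^{i(\beta+\alpha)}$ for consecutive multiples $\alpha,\beta$ of $\pi/k$, and the bilinear form is
\[
2\operatorname{Re}(e^{i\alpha}p)\operatorname{Re}(e^{i\beta}p').
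\]
For distinct atoms $x,y$ of $\rho$, the function $\theta\mapsto\operatorname{Re}(e^{i\theta}(x-y))$ vanishes only at multiples of $\pi/k$; when $y=0$ this uses that $k$ is even. The two factors therefore order the atoms in the same way, up to ties, and $p'=p$ is optimal by the rearrangement inequality.

The interpolants $((1-t)A+tBg)p$ have laws in $\cA(\rho)$, and translations do not affect optimality, so $\cA(\rho)$ is geodesically convex. Finally, $\cS_a$ is the closure of the increasing union of the $\cA(\rho)$ for cross-polytopes of dimension $2^j$ with central mass $a$. It is geodesically convex by the stability of optimal plans \cite[Theorem 5.20]{Vi}.
\end{proof}

For the converse, let $\cC$ be a geodesically convex family, with $K$ and $V$ as in Section \ref{lin}.

\begin{proposition}\label{fin}
If $V$ is finite dimensional, then $\cC=\cA(\rho)$ for a regular model $\rho$.
\end{proposition}
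\begin{proof}
Let $f$ be the sum of finitely many members of $K$ which span $V$. Every member of $V$ is constant on the level intervals $I_1,\dots,I_n$ of $f$. Let $V_0$ be the mean zero part of $V$, with the $L^2$ inner product, and let $r=\dim V_0$. Evaluation on $I_i$ is represented by a vector $p_i\in V_0$. The $p_i$ are distinct and span $V_0$, and Lemma \ref{coord} gives
\[
\cC=\cA(\rho),\qquad \rho=\sum_i|I_i|\,\delta_{p_i}.
\]
If $r=0$, then $\rho=\delta_0$. If $r=1$ and $q\in K$ spans $V_0$, then $(-q)^*$ is an increasing multiple of $q$ with the same norm. Thus $(-q)^*=q$, and $\rho$ is symmetric. Assume from now on that $r\geq2$.

\emph{Step 1: a reflection group.} The cone $K_0=K\cap V_0$ is pointed and polyhedral, and its interior consists of its members with $n$ distinct values. Let $F$ be a facet and $\varphi$ a point of its relative interior. By Lemma \ref{move}, $g\mapsto g\circ R_\varphi$ is an orthogonal map of $V_0$. It fixes $F$ pointwise and is not the identity, so it is the reflection in the span of $F$. Since $f\circ R_\varphi\in V$ takes $n$ values, $R_\varphi$ permutes the $I_i$.

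These reflections therefore generate a finite group $G$ which preserves $\rho$. No nontrivial element of $G$ fixes a function with $n$ distinct values. So the interior of $K_0$ meets no mirror of $G$, while its facets lie in mirrors; that is, $K_0$ is a chamber. As $K_0$ is pointed, $G$ fixes no nonzero vector. As $G$ is transitive on chambers, every function off the mirrors has $n$ distinct values. The hyperplane $(p_i-p_j)^\perp$ is thus covered by mirrors, and we conclude that
\begin{equation}\label{root}
\text{for all $i\neq j$, the reflection along $p_i-p_j$ belongs to $G$.}
\end{equation}

\emph{Step 2: the outer atoms.} Let $O$ be the set of atoms of $\rho$ of largest norm. Take $p\in O$, another atom $q$, and the reflection $s$ along $p-q$. Since $\langle p,p-q\rangle>0$, the line through $p$ and $q$ meets the sphere of radius $|p|$ in the two distinct points $p$ and $sp$. Hence
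\begin{equation}\label{chord}
q\in[p,sp],\qquad sp\in O,
\end{equation}
and $q=sp$ if $q\in O$. Thus $O$ is a single orbit, spans $V_0$, and has sum zero.

The group $G$ is irreducible. Otherwise $V_0$ splits into two nonzero orthogonal invariant subspaces, with each root in one of them. Both components of $p$ are nonzero, so some $g\in G$ moves both, and $p-gp$ contradicts \eqref{root}.

The map $s\mapsto sp$ is a bijection from the reflections of $G$ which move $p$ onto $O\setminus\{p\}$. Summing over all reflections of $G$,
\[
\sum_s(p-sp)=\sum_{q\in O}(p-q)=|O|\,p .
\]
Therefore $\sum_s(I-s)=|O|\,I$. Taking traces shows that $|O|$ is $2/r$ times the number of reflections, which is the Coxeter number $h$ of $G$. On the other hand, $|O|$ is the index of a proper parabolic subgroup. The classification of irreducible finite reflection groups \cite[Chapters 1--3]{Hu} gives the following values.
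\[
\begin{array}{l|cccccccccc}
&A_r&B_r&I_2(k)&D_r\ (r\geq4)&E_6&E_7&E_8&F_4&H_3&H_4\\\hline
h&r+1&2r&k&2r-2&12&18&30&12&10&30\\
\text{least index}&r+1&2r&k&2r&27&56&240&24&12&120
\end{array}
\]
Only the first three types are possible, and the stabilizer of $p$ must be a maximal parabolic subgroup of least index. The maximal ones have indices $\binom{r+1}j$ in type $A_r$ and $2^j\binom rj$ in type $B_r$, for $1\leq j\leq r$. It follows that $O$ is the vertex set of a regular simplex, cross-polytope or polygon. Its atoms have equal mass, since they form an orbit.

\emph{Step 3: the inner atoms.} By \eqref{chord}, an atom $q\notin O$ lies on a chord from \emph{every} vertex. It cannot lie on an edge, as no chord from a third vertex meets the interior of an edge. This leaves no possibility for the simplex, and only $q=0$ for the cross-polytope. For a polygon, the chords through $q$ pair off the vertices and cross one another, so each has equally many vertices on its two sides. Then $k$ is even and $q=0$.
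\end{proof}

\begin{proposition}\label{inf}
If $V$ is infinite dimensional, then $\cC=\cS_a$ for some $a$, or $\cC=\cP$.
\end{proposition}
\begin{proof}
The words ``odd'' and ``even'' refer to the flip $x\mapsto1-x$. The flip is $R_1$, so it preserves $V$. For $0\leq t\leq\frac12$, put $\sigma_t=\one_{(1-t,1)}-\one_{(0,t)}$.

\emph{Step 1: functions of small support.} For $f\in K$, the mean zero members of $K$ which are constant on the level intervals of $f$ form a pointed polyhedral cone. We can choose $f$ to make its dimension $r$ as large as we like. The cone has at least $r$ facets. For each facet $F$, take $\varphi$ in its relative interior and set $\alpha_F=f-f\circ R_\varphi\in V$. This function is nonzero, and its law is symmetric because $\alpha_F\circ R_\varphi=-\alpha_F$.

The function $\alpha_F$ vanishes on a level interval of $f$ unless the jump at one end of that interval vanishes identically on $F$. Each jump does so on at most one facet. Hence at most two of the $\alpha_F$ are nonzero at any point, and one of them has support of measure at most $2/r$. Its rearrangement $g\in K$ is nonzero, odd, and vanishes on $(1/r,1-1/r)$.

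\emph{Step 2: $\sigma_t\in V$ for arbitrarily small $t>0$.} Fix a nonconstant $f_0\in K$, and take $r$ so large that its first and last level intervals are longer than $2/r$. Then $g$ and $h=g\circ R_{f_0}$ have disjoint supports. Let $b$ and $c$ be the least and greatest positive values of $g$, and put $\psi=g+(b/c)h$. The function $h$ is constant on each level set of $\psi$ except $\{\psi=b\}$ and $\{\psi=-b\}$, on which it takes the values $\{0,c\}$ and $\{0,-c\}$. For small $\varepsilon>0$,
\[
(\psi\pm\varepsilon h)^*=\psi^*\pm\varepsilon h_\pm ,
\]
where $h_+$ and $h_-$ list the values of $h$ on each level set of $\psi$ in increasing and decreasing order, respectively. Thus $h_+-h_-\in V$ is nonzero, has mean zero, takes values in $\{0,\pm c\}$, and has support of measure at most $4/r$. Its rearrangement is $c\sigma_t$ with $0<t\leq2/r$.

\emph{Step 3: the odd functions.} The set $\{t:\sigma_t\in\overline V\}$ is closed. It is stable under positive differences, since $(\sigma_t-\sigma_{t'})^*=\sigma_{t-t'}$ for $t>t'$. By Step 2 it is an interval $[0,s]$ with $s>0$. Hence $\overline V$ contains the space $\mathcal O_s$ of odd $L^2$ functions which vanish on $(s,1-s)$.

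We claim that every odd member of $V$ lies in $\mathcal O_s$. Otherwise, subtracting an element of $\mathcal O_s$ and scaling, we obtain an odd step function $g\in\overline V$ supported in $(s,1-s)$ with maximum $1$. The first and last level intervals of $\varphi=(\sigma_s+g)^*\in K$ have length $s+\delta$ for some $\delta>0$. For $t=\min(s,\delta)$, the functions $\sigma_s$ and $\sigma_t\circ R_\varphi$ have disjoint supports. Their sum rearranges to $\sigma_{s+t}$, contradicting the definition of $s$.

If all even members of $V$ are constant, we conclude that $\overline V=\mathcal O_s+\R$. Then $\cC=\cS_{1-2s}$ by Lemma \ref{coord}.

\emph{Step 4: the even functions.} Suppose instead that $e\in V$ is even and nonconstant. We first show that $s=\frac12$. If not, Step 3 and monotonicity show that every member of $K$, and hence $e$, is constant on $(s,1-s)$. After subtracting a constant and possibly changing sign, $e=0$ there and $e>0$ on an interval $J\subseteq(0,s)$ of length $\delta<1-2s$. Let $o\in\mathcal O_s$ vanish on $J$ and equal a large negative constant on $(0,s)\setminus J$. Then $e+o$ is positive on a set of measure $s+\delta$. So $(e+o)^*\in K$ jumps at $1-s-\delta\in(s,1-s)$, a contradiction.

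Thus $\overline V$ contains all odd functions. Apply Lemma \ref{move} to odd step functions taking distinct negative values on the intervals of a partition of $(0,\frac12)$. It shows that the even part of $\overline V$, viewed as a subspace of $L^2(0,\frac12)$, is stable under every exchange of finitely many intervals by translations. Exchange two short intervals $J,J'$ of equal length on which $e$ has different constant values, and subtract the result from $e$. This shows that the subspace contains $\one_J-\one_{J'}$, and then the same holds for any two disjoint intervals of equal, sufficiently small, length. Together with the constants, these functions span a dense subspace. Hence $\overline V=L^2(0,1)$ and $\cC=\cP$.
\end{proof}

\section{The barycentrically convex families}
\begin{theorem}\label{bar}
The barycentrically convex families are exactly $E_1$, $E_2$, $\cS_0$ and $\cP$. Every other family contains two or three measures with no barycenter in the family.
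\end{theorem}
\begin{proof}
The cases $E_1$ and $\cP$ are clear, and $E_2$ is \cite[Corollary 1]{EP}. For $\cS_0$, center the marginals and average an optimal plan with its image under $x\mapsto-x$.

Conversely, let $\cC$ contain a barycenter of any two or three of its members. Then $\cC$ appears in Theorem \ref{geo}. Example \ref{pent} excludes the simplices with $m\geq3$ vertices. Example \ref{seg} with $u=1-a$ excludes $\cS_a$ for $a>0$, and also the cross-polytopes with central mass $a>0$, among them the three-point models on a line. For a cross-polytope of dimension $r\geq2$ without central mass, take $u=1/r$ in Example \ref{seg}. A centered member of the family gives each pair $\{\pm x\}$, $x\neq0$, a multiple of $1/r$, whereas every barycenter gives one such pair the mass $1/(2r)$.

It remains to exclude $\cA(\rho)$ when $\rho$ lies on a line and has at least four atoms, or comes from a polygon with at least five vertices. In both cases,
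\begin{equation}\label{supp}
\text{every nonzero linear functional is nonzero on at least three atoms of $\rho$.}
\end{equation}
Let $p\sim\rho$, let $q$ be a linear functional which separates the atoms, and for $t>0$ take as marginals the laws of
\[
q(p)v_1,\qquad -q(p)v_2,\qquad tq(p)v_3 .
\]
Suppose that for each $t$ they have a barycenter in $\cA(\rho)$. Coupling it to each marginal by Proposition \ref{suff} gives a solution $X_i=\xi_iv_i$ of \eqref{mm} of the form
\begin{equation}\label{Gplan}
(\xi_1,\xi_2,\xi_3)=\big(q(g_1p),-q(g_2p),tq(g_3p)\big),\qquad g_i\in G .
\end{equation}
Put $Z=q(g_1p)-q(g_2p)$ and $\eta=q(g_3p)$. By \eqref{three}, the cost to be minimized is, up to a constant, $\E Z^2+2t\,\E Z\eta$.

Some triples $(g_1,g_2,g_3)$ have $\E Z\eta<0$: if $g_1\neq g_2=g_3$, then $\E Z\eta=-\frac12\E Z^2<0$. Choose $t$ to be the minimum of $\E Z^2/(-2\E Z\eta)$ over all such triples. For this $t$, the least cost of a plan \eqref{Gplan} is $0$. It is attained both by a plan with $Z\equiv0$ and by one with $Z\not\equiv0$. Both plans therefore solve \eqref{mm}, and so does their average.

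In any solution, $\xi_1+\xi_2$ and $\xi_3$ are oppositely ordered, since otherwise exchanging values of $\xi_3$ would lower the cost. Under the averaged plan, $(\xi_1+\xi_2,\xi_3)$ charges $(0,y)$ for every value $y$ of $\xi_3$. Consequently, in the second plan, $\eta$ is minimal wherever $Z>0$ and maximal wherever $Z<0$. As $\eta$ separates the atoms, $Z$ is nonzero on at most two of them. This contradicts \eqref{supp}.
\end{proof}

Our last result needs no invariance assumption, even in the plane.

\begin{theorem}\label{hull}
Let $d\geq2$ and $m\geq3$. If a closed subset of $\cP$ contains $E_m$, and contains a barycenter of any two or three of its members, then it is all of $\cP$.
\end{theorem}
\begin{proof}
Let $\cC$ be the intersection of all such sets. It is closed and similarity invariant, satisfies \eqref{U}, and contains the barycenter of three of its members whenever that barycenter is unique. It suffices to show that $E_l\subseteq\cC$ implies $E_{2l}\subseteq\cC$ for $l\geq3$, since $\bigcup_jE_{2^jm}$ is dense.

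With $u=1/l$, the measure $\nu$ in \eqref{nu} lies in $\cC$. Apply Lemma \ref{flat} to the configuration $Y$ of its six atoms. The two atoms $(w_j+w_{j\pm1})/3$ have total mass $u$, and their inner product with $w_j$ is strictly larger than that of the others. So the unique optimal plan from $\nu$ to $u\delta_{w_j}+(1-u)\delta_0\in E_l$ sends these two atoms to $w_j$ and the rest to $0$. Let $\chi_j$ be the indicator of this pair of atoms. By \eqref{U}, the segment from $Y$ to $\chi_jw_j$ lies in $U$. Hence $\chi_jw_j\in L$, and $\chi_je_1\in L$ by rotation.

The sum $\chi_1-\chi_2+\chi_3-\chi_4+\chi_5$ is twice the indicator of a single atom, of mass $\tau=1/(2l)$. Since $L\subseteq U$, we obtain $\one_{(1-\tau,1)}\in K$, and $\one_{(0,\tau)}\in V$ by Lemma \ref{move}. Now
\[
\big(\one_{(1-j\tau,1)}+\one_{(0,\tau)}\big)^*=\one_{(1-(j+1)\tau,1)},\qquad 1\leq j<2l,
\]
so $V$ contains every step function with jumps at multiples of $\tau$. The first part of Lemma \ref{coord} gives $E_{2l}\subseteq\cC$.
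\end{proof}

\section{Discussion}
We close with three comments on the hypotheses.
\begin{enumerate}
\item The restriction $d\geq2$ is needed in all three theorems. On the line, barycenters average quantile functions, so every convex set of quantile functions gives a barycentrically convex set. This includes every $E_m$.
\item In the plane, affine invariance cannot be weakened to similarity invariance in Theorems \ref{geo} and \ref{bar}. The uniform measures on regular $k$-gons, together with the Dirac masses, form a barycentrically convex set. This follows from the argument used for $E_2$ in \cite{EP}: center the polygons, choose one vertex of each to maximize $|\sum_ix_i|$, and rotate this choice by the $k$-th roots of unity. Lemma \ref{flat} still applies to such sets and produces complex linear spaces, but we have not classified them.
\item Theorems \ref{geo} and \ref{bar} do not cover sets, such as the Gaussians, in which finitely supported measures are not dense. We do not know whether, for a closed, geodesically convex, similarity invariant set, density already follows from the presence of one finitely supported member other than a Dirac mass.
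\end{enumerate}

\end{document}
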